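# The Price of Structure in the Sparse Null Space Basis Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial algorithms for the sparse null space basis problem choose the nonzero positions of a null basis from the zero-nonzero structure of a $t\times n$ matrix of rank $t$, before looking at any numeric values. We ask how much sparsity this costs when the matrix has the weak Haar property of Coleman and Pothen.

The answer is a factor of two. Every structure has one storage pattern that holds a null basis for all of its values with the weak Haar property, and has fewer than twice as many positions as the sparsest null basis of any of them. Under the stronger matching property, a fixed list of circuits suffices. The pattern is computed by bipartite matching, once a smallest circuit through each column is given. The constant is best possible: two matrices with the matching property, whose corresponding minors all agree in sign, can have sparsest null bases whose sizes differ by a factor arbitrarily close to two.

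The usual way to guarantee independence, an embedded triangular submatrix, costs much more. Under the weak Haar property it loses a factor of at most $\sqrt t$, and it can lose more than $\sqrt t/8$. A loss of order $\sqrt t$ occurs even for generic matrices with a bounded number of nonzeros in each row and column.

## 1. Introduction and Overview

Let $A$ be a real $t\times n$ matrix of rank $t<n$. Null space methods for optimization under the constraints $Ax=b$ need a basis for the null space of $A$, a *null basis*. In large problems this basis should have few nonzeros.

Coleman and Pothen (1984) proposed computing it in two phases. A combinatorial phase uses matchings to decide where the nonzeros go, and a numeric phase fills them in. Their justification is a non-degeneracy assumption, the weak Haar property (wHP). Under wHP the structure of $A$ determines its minimal dependent sets of columns, or *circuits*, and they proved that a sparsest null basis consists of circuits.

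Knowing the circuits, however, does not tell us which of their null vectors are linearly independent. That may depend on the numeric values, and a combinatorial phase has to be prepared for all of them. This leads to the Price of Structure Problem:

> **(PSP)** The structure of a matrix with wHP is given, but its values are not. How much larger than a sparsest null basis must a storage pattern for a null basis be?

The algorithms of Coleman and Pothen secure independence by placing a triangular submatrix in the basis. They showed that this is necessary if the entries of the basis may take arbitrary nonzero values. They also observed that the argument does not apply to null bases, whose entries are dictated by $A$. Hence (PSP) has a second part: how much does the triangular submatrix cost? To our knowledge, neither part has been studied.

The closest earlier work concerns dependence among circuit vectors. Brualdi, Friedland, and Pothen (1995) gave a combinatorial test for it when $A$ is generic and has no zeros. Aliabadi (2026) disproved their conjectured extension to the row spaces of sparse generic matrices. In the theory of derived matroids, it is known that such dependences can vary among matrices with the same circuits; see Oxley and Wang (2019) and Freij-Hollanti, Jurrius, and Kuznetsova (2022). Dewar, Liwski, Lundqvist, and Mohammadi (2026) describe the generic dependences for further special classes. Our bounds hold for arbitrary structures and do not need a general test for independence.

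In Section 2 we define a lower bound $\lambda$ on the size of a null basis. It depends only on the structure. In Section 3 we show that, under wHP, any family of circuits covering the columns can be completed to a null basis by vectors supported on *pairs* of these circuits. The number of vectors to take from each pair is given by matching numbers. This yields a storage pattern of size less than $2\lambda$. In Section 4 the pattern is refined to a list of circuits, under the matching property.

Section 5 shows that the factor two cannot be lowered. We construct one structure with two values, both having the matching property, whose optima lie near $\lambda$ and near $2\lambda$. In particular, neither non-degeneracy assumption makes the size of a sparsest null basis a function of the structure.

Triangular bases are the subject of Section 6, where we show that their worst-case cost under wHP is a factor of order $\sqrt t$. Section 7 summarizes the results.

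## 2. A Structural Lower Bound

A *structure* $P$ is a $t\times n$ pattern of zeros and nonzeros. A *value* of $P$ is a real matrix with exactly that pattern. A *matching* is a set of nonzeros in distinct rows and distinct columns. Throughout, $P$ has a matching that covers all rows, $P$ has no zero column, and $d=n-t>0$.

For a set $S$ of columns, let $R(S)$ be the set of rows in which $S$ has nonzeros. Let $m(S)$ be the largest size of a matching in these columns, and put

$$\nu(S)=|S|-m(S).$$

Given a value $A$, let $K(S)$ be the space of null vectors supported in $S$. For a set $Z$ of rows, $\mathbb R^Z$ denotes the corresponding coordinate subspace of $\mathbb R^t$.

A value has the *weak Haar property* if every set $S$ of columns has rank $m(S)$. Equivalently, $\dim K(S)=\nu(S)$ for all $S$. It has the *matching property* (MP) of Hoffman and McCormick (1982) if every square submatrix with a perfect matching is nonsingular. The rank of every submatrix is then its matching number, so MP implies wHP. A *generic* value, one with algebraically independent nonzeros, has MP.

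A *circuit* of $P$ is a minimal set $C$ with $\nu(C)>0$. A union of circuits, possibly empty, is a *cyclic set*. The following facts are standard.

**Lemma 2.1.** *Let $C$ be a circuit.*

*(a) $|R(C)|=|C|-1$.*

*(b) If $\emptyset\ne Z\subseteq R(C)$, then more than $|Z|$ columns of $C$ have nonzeros in $Z$.*

*(c) Under wHP, any $|C|-1$ columns of $C$ form a basis of $\mathbb R^{R(C)}$. Hence a cyclic set $U$ spans $\mathbb R^{R(U)}$, and $\nu(U)=|U|-|R(U)|$.*

**Proof:** By Hall's theorem, some subset of $C$ has fewer rows than columns. By minimality this subset is $C$. Since any $|C|-1$ of its columns can be matched, (a) follows, and so does (c). If (b) failed, the columns of $C$ that avoid $Z$ would be a proper subset with fewer rows than columns. ∎

We write $c_C$ for the vector of signed maximal minors of the submatrix with rows $R(C)$ and columns $C$, extended by zeros. Its components are polynomials in the entries of $A$. Under wHP it spans $K(C)$.

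For $1\le p\le d$, let $w_p(A)$ be the least $k$ such that the null vectors with at most $k$ nonzeros span a space of dimension at least $p$. We use two results of Coleman and Pothen (1984, Lemma 4.4 and Theorem 4.1). First, every null vector is a combination of circuit vectors supported within its own support. Second, the greedy algorithm finds a sparsest null basis. The number of nonzeros in such a basis is therefore

$$\sigma(A)=w_1(A)+\cdots+w_d(A).$$

Now let $V_k$ be the union of all circuits with at most $k$ columns, and define

$$\ell_p=\min\{k:\nu(V_k)\ge p\},\qquad \lambda(P)=\ell_1+\cdots+\ell_d .$$

These numbers depend only on $P$. They are defined because $\nu(V_n)=d$, and each $\ell_p$ is at least 2.

**Lemma 2.2.** *If $A$ has wHP, then $\ell_p\le w_p(A)$ for all $p$.*

**Proof:** A null vector with at most $k$ nonzeros lies in $K(V_k)$, which has dimension $\nu(V_k)$. ∎

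For a column $a\in V_n$, let $g(a)$ be the size of a smallest circuit containing $a$. Given circuits $C_1,\dots,C_q$, put $U_0=\emptyset$ and $U_j=C_1\cup\cdots\cup C_j$. We call the sequence an *$\alpha$-cover* if

1. $|C_1|\le\cdots\le|C_q|$;
2. each $C_j$ contains a column $a_j\notin U_{j-1}$;
3. each $a\in V_n$ lies in some $C_j$ with $|C_j|\le\alpha\, g(a)$.

To obtain one, choose through each $a\in V_n$ a circuit of size at most $\alpha g(a)$. Sort these circuits by size, and discard any that lies in the union of its predecessors. In particular, a 1-cover always exists.

Let $k_1\le\cdots\le k_d$ be the list in which $|C_j|$ is repeated $\nu(U_j)-\nu(U_{j-1})$ times.

**Lemma 2.3.** *For an $\alpha$-cover, $k_p\le\alpha\ell_p$ for all $p$.*

**Proof:** Let $j$ be the last index with $|C_j|\le\alpha\ell_p$. Then $V_{\ell_p}\subseteq U_j$. Hence $\nu(U_j)\ge p$, and so $k_p\le|C_j|$. ∎

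In a 1-cover, $C_j$ is a smallest circuit through $a_j$. The Generalized Stepanets Theorem of Coleman and Pothen says that such circuits belong to a sparsest null basis. It gives no information on the remaining $d-q$ columns of the basis, and we turn to these next.

## 3. Null Bases from Pairs of Circuits

A *template* for $P$ is a list $S_1,\dots,S_d$ of sets of columns with the following property: every value with wHP has a null basis whose $p$-th vector is supported in $S_p$. Its size is $\sum_p|S_p|$. Thus a template is a static data structure that can be allocated before the values are known.

**Algorithm 3.1 (Pairing Algorithm).** Given $P$ and an $\alpha$-cover, find a template. For $j=1,\dots,q$, perform these steps.

1. [count] For $0\le i<j$, use maximum matchings to compute
$$f(i,j)=\nu(U_i\cup C_j)-\nu\big((U_i\cup C_j)\cap U_{j-1}\big).$$
2. [circuit] Output $C_j$.
3. [pairs] For $i=1,\dots,j-1$, output $f(i,j)-f(i-1,j)$ copies of
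$$S_{ij}=(C_i\cup C_j)\setminus\{a_i,a_j\}.$$

**Theorem 3.1.** *(Pairing Theorem) Algorithm 3.1 outputs a template whose $p$-th set has at most $2\alpha\ell_p-2$ columns. Consequently, every value $A$ with wHP satisfies*

$$\ell_p\le w_p(A)\le 2\ell_p-2\quad(1\le p\le d),\qquad \lambda(P)\le\sigma(A)\le 2\lambda(P)-2d .$$

The proof rests on the fact that a dependence among three cyclic sets splits into dependences among two at a time.

**Lemma 3.2.** *If $A$ has wHP and $X,Y,Z$ are cyclic sets, then*

$$K(X\cup Y\cup Z)=K(X\cup Y)+K(X\cup Z)+K(Y\cup Z).$$

**Proof:** Write a vector on the left as $x+y+z$, with the terms supported in $X$, $Y$, $Z$ respectively. The vector $Az=-Ax-Ay$ is supported in $R(Z)\cap(R(X)\cup R(Y))$. So $Az=b+b'$, where $b$ is supported in $R(X)\cap R(Z)$ and $b'$ in $R(Y)\cap R(Z)$.

By Lemma 2.1(c), there are $x',y',z'$ supported in $X,Y,Z$ with $Ax'=Az'=b$ and $Ay'=b'$. Then

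$$x+y+z=(x+x'+y+y')+(z'-x')+(z-z'-y'),$$

and each of the three terms is a null vector. The reverse inclusion is clear. ∎

**Proof of Theorem 3.1:** Fix a value with wHP. For $0\le i<j$, define

$$W_{ij}=K(U_{j-1})+K(U_i\cup C_j).$$

For any column sets $S$ and $T$ we have $K(S)\cap K(T)=K(S\cap T)$. Therefore

$$\dim W_{ij}=\nu(U_{j-1})+f(i,j).\tag{1}$$

For fixed $j$ these spaces increase with $i$. The first is $W_{0j}=K(U_{j-1})\oplus K(C_j)$, where the sum is direct because $a_j\notin U_{j-1}$. The last is $W_{j-1,j}=K(U_j)$.

Let $1\le i<j$. Apply Lemma 3.2 to $U_{i-1}$, $C_i$, and $C_j$. Since $K(U_i)\subseteq K(U_{j-1})$, we get

$$W_{ij}=W_{i-1,j}+K(C_i\cup C_j).\tag{2}$$

Take a vector of $K(C_i\cup C_j)$. Subtract a multiple of $c_{C_j}$ to make it vanish at $a_j$, and then a multiple of $c_{C_i}$ to make it vanish at $a_i$. The second step does not undo the first, since $a_j\notin C_i$. Both circuit vectors lie in $W_{i-1,j}$, so

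$$W_{ij}=W_{i-1,j}+K(S_{ij}).$$

By (1), a basis of $W_{i-1,j}$ extends to a basis of $W_{ij}$ by exactly $f(i,j)-f(i-1,j)$ vectors supported in $S_{ij}$.

Thus the sets output in round $j$ carry vectors that extend a basis of $K(U_{j-1})$ to a basis of $K(U_j)$. Since $K(U_q)$ is the whole null space, the output is a template.

Round $j$ outputs $\nu(U_j)-\nu(U_{j-1})$ sets, each of size at most $2|C_j|-2$. Hence the $p$-th set has size at most $2k_p-2\le2\alpha\ell_p-2$, by Lemma 2.3. Taking $\alpha=1$ gives the upper bound on $w_p(A)$, and Lemma 2.2 gives the lower bound. ∎

**Corollary 3.3.** *Every structure has a template of size less than $2\sigma(A)$ for all of its values $A$ with wHP. Any two such values satisfy $\sigma(A')<2\sigma(A)$.* ∎

As an example, let

$$P=\begin{pmatrix}\times&\times&\times&0&0&0\\ \times&\times&\times&\times&\times&\times\\ 0&0&0&\times&\times&\times\end{pmatrix}.$$

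The only circuits of size at most three are $\{1,2,3\}$ and $\{4,5,6\}$. They cover the columns, so $\ell_1=\ell_2=\ell_3=3$. With $a_1=1$ and $a_2=4$, the algorithm adds $S_{12}=\{2,3,5,6\}$. Here $w_3=4=2\ell_3-2$.

The assumption of wHP cannot be dropped. A full structure has $\sigma=(t+1)d$ at generic values. It has $\sigma=2d$ at a value obtained from a nonsingular matrix by repeating one column. Nor do small circuits through every column guarantee a sparse basis in general. Suppose that $t\ge2$, and that every $t$ columns of a $t\times 2t$ matrix $B$ are independent. Each column of $(B\ \ B)$ lies in a dependent pair, yet every null basis has $t$ vectors with more than $t$ nonzeros.

Algorithm 3.1 needs $O(q^2)$ maximum matchings. It does not remove the difficulty of finding small circuits, which Coleman and Pothen proved NP-hard. It shows that they may be sought separately for each column, with no attention to independence: a ratio $\alpha$ for this task gives a ratio $2\alpha$ for the basis. Gottlieb and Neylon (2016) reduce the basis problem to a single-vector problem with no loss in the ratio. Their reduction is adaptive and uses the numeric values.

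The fact that cyclic sets span coordinate subspaces is classical. It underlies the representation of transversal matroids on a simplex by Brylawski (1975).

## 4. A Fixed Basis of Circuits

A set $S_{ij}$ may support more null vectors than are needed, and the numeric phase must then choose among them. Under MP this choice can also be made in advance.

**Theorem 4.1.** *(Fixed Basis Theorem) Given $P$ and an $\alpha$-cover, one can find in polynomial time a list of $d$ circuits whose vectors form a null basis for every value with MP. The $p$-th circuit has at most $2\alpha\ell_p-2$ columns.*

**Proof:** Fix $1\le i<j$. We find from the structure a set $T$ with $|T|\le2|C_j|-2$ such that, for every value with MP,

$$W_{ij}=W_{i-1,j}\oplus K(T).\tag{3}$$

This suffices. Take a maximum matching in $T$. Each unmatched column forms a unique circuit with the matched columns, and the vectors of these circuits are a basis of $K(T)$. We output these circuits in place of the copies of $S_{ij}$.

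Partition $C_i\cup C_j$ into

$$D=C_i\setminus C_j,\qquad B=C_j\cap U_{j-1},\qquad F=C_j\setminus U_{j-1}.$$

Split each $x\in K(C_i\cup C_j)$ accordingly as $x_D+x_B+x_F$. Put

$$G=R(C_j)\cap R(U_{i-1}),\qquad E=\operatorname{span}(B)+\mathbb R^G\subseteq\mathbb R^{R(C_j)}.$$

We claim that

$$x\in W_{i-1,j}\iff Ax_D\in E.\tag{4}$$

Indeed, $x\in W_{i-1,j}$ exactly when some vector of $K(U_{i-1}\cup C_j)$ agrees with $x$ on $F$. This says that

$$Ax_F\in\operatorname{span}(B\cup U_{i-1})=\operatorname{span}(B)+\mathbb R^{R(U_{i-1})}.$$

Both $Ax_F$ and $\operatorname{span}(B)$ lie in $\mathbb R^{R(C_j)}$, so the condition is equivalent to $Ax_F\in E$. Since $Ax=0$ and $Ax_B\in E$, (4) follows.

Let $D'$ be a maximal subset of $D$ that is linearly independent modulo $E$. It can be chosen using only ranks of submatrices with the rows $G$ deleted. Under MP these ranks are matching numbers, so one choice of $D'$ serves for all values. Put $T=D'\cup(C_j\setminus\{a_j\})$. As $D'$ is an independent subset of $C_i$, we have $|T|\le|C_i|+|C_j|-2$.

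If $x\in K(T)\cap W_{i-1,j}$, then $x_D=0$ by (4). Since $C_j\setminus\{a_j\}$ is independent, $x=0$.

Now let $x\in K(C_i\cup C_j)$ be arbitrary. There is a $y$ supported in $D'$ with $Ax_D-Ay\in E$. Both $Ax_D$ and $E$ lie in $\mathbb R^{R(C_j)}$, so $Ay$ does too. By Lemma 2.1(c), there is an $x'\in K(T)$ with $x'_D=y$. Then $x-x'\in W_{i-1,j}$ by (4). Together with (2), this proves (3). ∎

With this list, the numeric phase solves one nonsingular system for each circuit and makes no rank decisions.

## 5. The Dependence on Numeric Values

Theorem 3.1 places the optimum of every value with wHP between $\lambda(P)$ and $2\lambda(P)$. We now show that the values of a single structure can come close to both ends of this interval.

**Theorem 5.1.** *(Sharpness Theorem) For every $\varepsilon>0$ there is a structure $P$ with two rational values $A$ and $A'$ such that both have MP, corresponding minors of $A$ and $A'$ have the same sign, and*

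$$\sigma(A)\ge(2-\varepsilon)\lambda(P),\qquad \sigma(A')\le(1+\varepsilon)\lambda(P).$$

A template for $P$ has size at least $\sigma(A)$. Hence the constant two in Corollary 3.3 is best possible, even if only values with MP are admitted.

Fix integers $s\ge2$ and $v\ge2s$, and let $r=2s-1$. Subsets of $\{1,\dots,v\}$ with $r-1$, $r$, and $r+1$ elements are called *ridges*, *facets*, and *simplices*, respectively.

The structure $P_{s,v}$ has one row for each ridge, and $s-1$ further *common rows*. For each facet $\phi$ it has a *block* of $s$ columns $(\phi,1),\dots,(\phi,s)$. Each of these has nonzeros in the $r$ ridges contained in $\phi$ and in all the common rows. Thus

$$t=\binom v{r-1}+s-1,\qquad n=s\binom vr .$$

For a simplex $\Delta$, let $C_\Delta$ be the union of the blocks of its $2s$ facets. It has $2s^2$ columns, and it meets $\binom{2s}2+s-1=2s^2-1$ rows.

We show first that the sets $C_\Delta$ are the only small circuits. We then show that their vectors span most of the null space for typical values, and only a small part of it for certain other values.

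We need the following case of the theorem of Kruskal (1963) and Katona (1968). For $1\le h\le r-1$, any $r+1+h$ distinct $r$-sets contain at least

$$\binom{r+1}2+(r-1)+(r-2)+\cdots+(r-h)\tag{5}$$

distinct $(r-1)$-sets.

**Lemma 5.2.** *Each $C_\Delta$ is a circuit. Every other circuit has at least $4s^2-3s$ columns.*

**Proof:** Let a circuit $C$ meet the blocks of $x$ facets, and let these facets contain $y$ ridges in all. By Lemma 2.1(a), $|C|=y+s$. Since $|C|\le sx$,

$$y\le s(x-1).\tag{6}$$

Two facets share at most one ridge, so

$$y\ge xr-\binom x2=s(x-1)+\frac{(x+1)(2s-x)}2 .$$

Hence $x\ge2s$.

If $x=2s$, all these inequalities are equalities. Then $C$ consists of whole blocks, every two of its facets share a ridge, and no ridge lies in three of them. Let $\Delta$ be the union of two of the facets. Any third facet meets these two in distinct ridges, so it lies in $\Delta$. Thus $C=C_\Delta$. Conversely, each $C_\Delta$ has more columns than rows, so it contains a circuit. By what we have just shown, that circuit is $C_\Delta$ itself.

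If $x=2s+h$ with $1\le h\le 2s-3$, then (5) gives

$$y\ge s(x-1)+\frac{h(2s-3-h)}2 .$$

This contradicts (6) unless $h=2s-3$. So every other circuit has $x\ge4s-3$. Applying (5) to $4s-3$ of its facets gives $y\ge s(4s-4)$, and hence $|C|\ge4s^2-3s$. ∎

The circuits $C_\Delta$ cover all columns and meet all rows. By Lemma 2.1(c), $P_{s,v}$ satisfies our standing assumptions, and

$$\ell_1=\cdots=\ell_d=2s^2,\qquad\lambda(P_{s,v})=2s^2d .$$

We abbreviate $c_{C_\Delta}$ to $c_\Delta$. For a facet $\phi$, let $h(\phi)$ be the smaller of $s$ and $(\min\phi)-1$.

**Lemma 5.3.** *Outside the zero set of a nonzero polynomial in the entries, the vectors $c_\Delta$ span a space of dimension at least*

$$\sum_\phi h(\phi)\ \ge\ s\binom{v-s}r .$$

**Proof:** Consider the pairs $(\phi,i)$ with $1\le i\le h(\phi)$. Each names a column, and also a simplex $\phi\cup\{i\}$. Form the square matrix of the components, in these columns, of the vectors of these simplices.

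Among the facets of $\phi\cup\{i\}$, the facet $\phi$ has the strictly largest sum of elements. If the facets are ordered by their sums, the square matrix is therefore block triangular, with a diagonal block of order $h(\phi)$ for each $\phi$. It suffices to show that the determinant of each diagonal block is a nonzero polynomial. We do this by evaluating it at a matrix of zeros and ones.

Fix $\phi$. Choose $s$ of its ridges $\rho_1,\dots,\rho_s$, and let column $(\phi,i)$ be the unit vector of row $\rho_i$.

Now fix $i\le h(\phi)$, and let $\Delta=\phi\cup\{i\}$. The other $2s-1$ facets of $\Delta$ are the sets $\rho\cup\{i\}$, where $\rho$ is a ridge of $\phi$. Arrange them in a circle, and assign to each the $s-1$ ridges that it shares with the next $s-1$ facets. This assigns each ridge of $\Delta$ containing $i$ exactly once.

Assign one more row to each facet $\rho\cup\{i\}$. If $\rho$ is one of the $s-1$ ridges $\rho_{i'}$ with $i'\ne i$, assign a common row, using each common row once. Otherwise assign $\rho$. Let the $s$ columns of the facet be the unit vectors of its $s$ assigned rows. Different indices $i$ involve different facets, so these choices do not conflict.

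The columns of $C_\Delta$ other than $(\phi,i)$ now form a permutation matrix on $R(C_\Delta)$. Column $(\phi,i)$ duplicates a column of the facet $\rho_i\cup\{i\}$. Hence, within the block of $\phi$, the vector $c_\Delta$ is nonzero exactly at $(\phi,i)$. The diagonal block is therefore nonsingular. ∎

We now construct the unfavorable values. Let $\partial\phi$ be the oriented boundary of $\phi$. It has the entry $(-1)^j$ in the ridge obtained by deleting the $j$-th smallest element of $\phi$, and zeros in all other rows. Let $L$ be the affine space of matrices that vanish wherever $P_{s,v}$ does, and in which

$$\text{the $s$ columns of each block $\phi$ sum to }\partial\phi.\tag{7}$$

The main point is that condition (7) does not force any minor to vanish.

**Lemma 5.4.** *The space $L$ contains a rational value of $P_{s,v}$ with MP.*

**Proof:** Let $X$ and $Y$ be the rows and columns of a square submatrix of $P_{s,v}$ that has a perfect matching. We show that its determinant is not identically zero on $L$. There are finitely many such determinants, so some rational point of $L$ then makes them all nonzero. The submatrices of order one ensure that this point has exactly the structure $P_{s,v}$.

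Call a facet *full* if its whole block lies in $Y$. In each full block, replace the last column by the sum of the block. This does not change the determinant, and the new column is the fixed vector $\partial\phi$ restricted to $X$. Call the other columns of $Y$ *free*. Every block has a column that is not free, and this column can be used to satisfy (7). Hence the free columns range independently over their coordinate subspaces of $\mathbb R^X$.

We use the theorem of Rado (1942): a finite family of subspaces has linearly independent representatives if and only if every $h$ of the subspaces span a space of dimension at least $h$, for all $h$. Our family consists of the coordinate subspaces of the free columns and the spans of the fixed vectors.

Consider a subfamily. If it contains a free column, we may add all other columns of $Y$ in the same block, since this does not enlarge the span. So we may suppose that it consists of two parts. The first is the set $Y_1$ of all columns of $Y$ in certain blocks, each of which contributes a free column. The second consists of the fixed vectors of a set $T$ of other full facets. Put

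$$X_1=X\cap R(Y_1),\qquad e=|X_1|-|Y_1|.$$

The perfect matching gives $e\ge0$. Let $J$ be the matrix whose columns are the vectors $\partial\phi$, for $\phi\in T$, restricted to the ridges in $X\setminus X_1$. Let $z$ be the dimension of the null space of $J$. The subfamily has $|Y_1|+|T|$ members, and spans a space of dimension $|X_1|+|T|-z$. We must prove that $z\le e$.

Suppose that $z>0$. Let $T'\subseteq T$ be the union of the supports of the null vectors of $J$. Let $x=|T'|\ge1$, and let $y$ be the number of rows of $J$ in which $T'$ has nonzeros.

Each of these rows meets at least two facets of $T'$, since otherwise all null vectors would vanish on its one facet. Each also meets some member of a column basis of $T'$, and such a basis has $x-z$ members. Finally, two facets share at most one ridge. These observations give

$$2y\le rx,\qquad y\le r(x-z),\qquad y\le\binom x2.\tag{8}$$

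We now apply Hall's condition to $Y_1$ together with the $sx$ original columns in the blocks of $T'$.

If $Y_1\neq\emptyset$, then $X_1$ contains every common row of $X$, and Hall's condition reads $sx\le y+e$. Since $r=2s-1$, the first inequality of (8) gives $x\le2e$. The second then gives

$$rz\le rx-y\le(s-1)x+e\le(2s-1)e=re .$$

So $z\le e$.

If $Y_1=\emptyset$, Hall's condition gives $sx\le y+s-1$. The first inequality of (8) gives $x\le2(s-1)$, and the third then gives $y\le(s-1)(x-1)$. Thus $sx\le(s-1)x$, which is impossible. So $z=0$ in this case. ∎

**Proof of Theorem 5.1:** Let $A$ be given by Lemma 5.4. For a simplex $\Delta$, consider the vector that equals, throughout the block of each facet of $\Delta$, the sign of that facet in the boundary of $\Delta$. By (7) and the identity $\partial\partial=0$, it is a null vector of $A$. It is therefore a multiple of $c_\Delta$.

So all the vectors $c_\Delta$ are constant on blocks, and they span a space of dimension at most $n/s$. By Lemma 5.2,

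$$\sigma(A)\ge(d-n/s)(4s^2-3s).$$

Choose a rational value $A'$ outside the zero set in Lemma 5.3, and so close to $A$ that every nonzero minor of $A$ keeps its sign. The other minors have no perfect matching, so they vanish in both matrices. In particular, $A'$ has MP.

By Lemma 5.3, $w_p(A')=2s^2$ for $p\le s\binom{v-s}r$. By Theorem 3.1, $w_p(A')\le4s^2$ for all $p$. Hence

$$\sigma(A')\le2s^2d+2s^2\Big(d-s\binom{v-s}r\Big).$$

Let $v\to\infty$ with $s$ fixed. Both $d/n$ and $s\binom{v-s}r/n$ tend to 1, so

$$\frac{\sigma(A')}{\lambda(P_{s,v})}\to1,\qquad \liminf\frac{\sigma(A)}{\lambda(P_{s,v})}\ge\Big(1-\frac1s\Big)\Big(2-\frac3{2s}\Big).$$

It remains to choose $s$ large, and then $v$ large. ∎

A list of circuits that is a null basis at one value with wHP remains so at all nearby values and at generic values, because circuit vectors are polynomial in the entries. Thus generic values minimize every $w_p$ among values with wHP. A numerical coincidence that preserves wHP can never make the optimum sparser.

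The optimum already varies for $P_{2,5}$, which is $11\times20$. It has five circuits of size 8, and all others have size at least 10. The five vectors are independent at $A'$, since $\sum h(\phi)=5$. They are dependent at $A$, since $\partial\partial=0$. For $A'$ close to $A$ we get $\sigma(A)\ge\sigma(A')+2$.

An earlier example of this kind comes from hyperplane arrangements. Yuzvinsky (1993) gave two $3\times9$ matrices with the same circuits, only one of which has its null space spanned by circuits of size three. Those matrices cannot have wHP: their circuits of size three span six different planes, while Lemma 2.1 allows three. The first inequality of (8) is the unique-neighbor argument familiar from the expander codes of Sipser and Spielman (1996).

## 6. Triangular Null Bases

A null basis is *triangular* if its vectors can be ordered as $x_1,\dots,x_d$, and *pivot* columns $u_1,\dots,u_d$ chosen, so that $x_p$ is nonzero at $u_p$ and zero at all later pivots. Fundamental bases, which contain an identity submatrix, are triangular. So are the bases produced by the turnback algorithm of Berry et al. (1985), and by the matching algorithms of Coleman and Pothen (1984, 1987) and Gilbert and Heath (1987).

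In a triangular basis we may replace $x_p$ by the vector of a circuit that contains $u_p$ and lies in the support of $x_p$. The result is again a triangular basis. A triangular list of circuits gives a null basis at every value with wHP. Hence the least number of nonzeros in a triangular null basis is the same for all these values. We denote it by $\tau(P)$.

Liebchen and Rizzi (2007) showed that a minimum cycle basis of a graph need not be triangular. We determine the order of the worst-case gap for matrices with wHP.

**Theorem 6.1.** *(Square Root Theorem)*

*(a) Every value $A$ with wHP has a triangular null basis whose $p$-th vector has at most $1+\min\{(\ell_p-1)^2,\,t\}$ nonzeros. Consequently $\tau(P)\le\sqrt t\,\sigma(A)$.*

*(b) For every $k\ge2$ there is a $k^2\times2k^2$ structure such that $\tau(P)>\frac18\sqrt t\,\sigma(A)$ for all values with wHP.*

*(c) For infinitely many $n$ there is a structure with $n$ columns, and a bounded number of nonzeros in each row and column, such that $\tau(P)=\Omega(n^2)$ while $\sigma(A)=O(n^{3/2})$ for all values with wHP.*

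**Proof of (a):** Take a 1-cover and fix $j$. Put $k=|C_j|$ and $F=C_j\setminus U_{j-1}$. Split the $k-1$ rows of $C_j$ into

$$Q=R(C_j)\setminus R(U_{j-1}),\qquad G=R(C_j)\cap R(U_{j-1}).$$

The columns of $C_j$ span $\mathbb R^{R(C_j)}$, and those in $U_{j-1}$ vanish on $Q$. So there is a set $M\subseteq F$ for which the submatrix $A_{QM}$ is square and nonsingular. By Lemma 2.1(c),

$$|F\setminus M|=|F|-|Q|=\nu(U_j)-\nu(U_{j-1}).$$

For each $u\in F\setminus M$, cancel the entries of column $u$ in the rows $Q$ by a combination of the columns in $M$. The residual is supported in $G$. Each row of $G$ belongs to an earlier circuit, so its unit vector is a combination of at most $k-1$ columns of $U_{j-1}$. Cancel the residual with these combinations.

We obtain a null vector that is nonzero at $u$ and supported in $U_{j-1}\cup M\cup\{u\}$. Its number of nonzeros is at most

$$1+|Q|+|G|(k-1)\le1+(k-1)^2.$$

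Taken in order of $j$, these $d$ vectors are triangular, with the columns $u$ as pivots. Replace each by a circuit through its pivot. A circuit has at most $t+1$ columns, so Lemma 2.3 gives the first assertion. Finally,

$$1+\min\{(\ell_p-1)^2,t\}\le1+(\ell_p-1)\sqrt t\le\ell_p\sqrt t ,$$

and Lemma 2.2 gives the second. ∎

Parts (b) and (c) use one construction. Let $\Gamma$ be a square pattern of order $b$ with a perfect matching. Designate $k$ of its rows as *shared* and the rest as *private*. Take $2k$ disjoint copies of $\Gamma$, called the *blocks* $H_1,\dots,H_k,H'_1,\dots,H'_k$. For all $i$ and $j$, identify the $j$-th shared row of $H_i$ with the $i$-th shared row of $H'_j$. We say that these two blocks *cross*.

The resulting structure $P(\Gamma)$ has $n=2kb$, $t=2kb-k^2$, and $d=k^2$. The perfect matchings of the blocks contain a matching that covers all rows.

**Lemma 6.2.** *Every value of $P(\Gamma)$ with wHP has $\sigma(A)\le2bk^2$. Suppose further that, for some $\beta,\gamma\ge0$, every circuit that meets a block and omits $\delta$ of its columns has size at least $\beta+\gamma\delta$. Then*

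$$\tau(P(\Gamma))\ge\beta k^2+\gamma\,\frac{k^2(k-2)}4 .$$

**Proof:** By wHP, each block is nonsingular on its own rows. Let $e_{ij}$ be the unit vector of the row shared by $H_i$ and $H'_j$. There are $y$ supported in $H_i$ and $y'$ supported in $H'_j$ with $Ay=Ay'=e_{ij}$. The null vector $y-y'$ has at most $2b$ nonzeros. These $k^2$ null vectors are independent, since $A$ maps their parts in the unprimed blocks to distinct unit vectors.

Now take a triangular basis of circuits. Suppose that a block contains $\mu$ pivots. For each $\delta=0,\dots,\mu-1$, one of them is followed by exactly $\delta$ others in the block. Its circuit meets the block and omits those $\delta$ columns. So the basis has at least $\beta k^2+\gamma\sum\binom\mu2$ nonzeros, where the sum is over the blocks.

The $2k$ numbers $\mu$ add up to $k^2$. Hence $\sum\mu^2\ge k^3/2$, and $\sum\binom\mu2\ge k^2(k-2)/4$. ∎

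**Proof of (b):** Let $\Gamma$ be the full $k\times k$ pattern, with all rows shared. Then $t=k^2$ and $\sigma(A)\le2k^3$.

Let a circuit $C$ contain $k-\delta\ge1$ columns of a block $H$, and let it meet $h$ of the blocks that cross $H$. We claim that $h\ge\delta+1$. This is clear if $h=k$. Otherwise, there are $k-h$ rows of $H$ in which only the columns of $C\cap H$ have nonzeros, among the columns of $C$. Lemma 2.1(b) then gives $k-\delta>k-h$.

The $h$ crossing blocks have disjoint sets of rows, so

$$|C|=|R(C)|+1\ge hk+(k-h)+1\ge2k+(k-1)\delta .$$

By Lemma 6.2,

$$\tau\ge2k^3+\frac{k^2(k-1)(k-2)}4>\frac{k^4}4\ge\frac k8\,\sigma(A).\qquad∎$$

For $k=3$ this is a $9\times18$ structure with $\sigma\le54$ and $\tau\ge59$. At no value with wHP does it have a triangular sparsest null basis.

**Proof of (c):** We use the expander graphs of Margulis; see Hoory, Linial, and Wigderson (2006, Section 8). There is a constant $\eta>0$ with the following property. For every perfect square $b$, some graph on $b$ vertices has maximum degree at most 8, and every set $Y$ of at most $b/2$ of its vertices has at least $\eta|Y|$ neighbors outside $Y$.

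Let $k\ge4$ be a perfect square, and let $b=4k$. Fix an integer $\theta$ with $(1+\eta)^\theta\ge2$. Index the rows and columns of $\Gamma$ by the vertices, and put a nonzero wherever the distance is at most $\theta$. The diagonal is a perfect matching. Moreover:

(i) every set $Y$ of at most $k$ columns meets at least $2|Y|$ rows;

(ii) every set $Z$ of at most $2k$ rows meets at least $(1+\eta)|Z|$ columns.

Choose $k$ shared rows, and pair them with $k$ distinct private rows. Whenever a column has a nonzero in a shared row, give it one in the paired private row also. This preserves (i) and (ii). The numbers of nonzeros in the rows and columns of $P(\Gamma)$ are bounded independently of $k$. We have $n=8k^2$, $t=7k^2$, and $\sigma(A)\le8k^3$.

Let a circuit $C$ meet a block $H$ in a nonempty set $Y$. At least half of the rows in $R(Y)$ are private, so Lemma 2.1(b) gives $|Y|>|R(Y)|/2$. By (i), $|Y|>k$. Thus $C$ has more than $k$ columns in every block that it meets.

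Let $\delta=4k-|Y|$, and let $Z$ be the set of rows of $H$ outside $R(Y)$. Applying (i) to $k$ columns of $Y$ gives $|Z|\le2k$. No column of $Y$ meets $Z$, so (ii) gives $\delta\ge(1+\eta)|Z|$. Hence

$$|R(Y)|-|Y|=\delta-|Z|\ge\frac\eta{1+\eta}\,\delta .$$

Suppose that $C$ meets $h$ of the blocks that cross $H$. The rows of $R(Y)$ that meet no column of $C\setminus Y$ form a nonempty set of size at least $|R(Y)|-h$. By Lemma 2.1(b), $h>|R(Y)|-|Y|$. Therefore

$$|C|>kh\ge\frac\eta{1+\eta}\,k\delta .$$

Lemma 6.2 now gives $\tau=\Omega(k^4)=\Omega(n^2)$. ∎

For these sparse matrices, a constant fraction of the entries of every triangular null basis are nonzero. No choice of matching or pivot order avoids this, although a template of size $O(n^{3/2})$ exists.

## 7. Conclusions

We have measured the cost of deciding the structure of a null basis before its values are known. The table gives the supremum of the ratio to a sparsest null basis.

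| Requirement on the basis | Assumption on $A$ | Worst-case ratio |
|---|---|---|
| Fits a template fixed by the structure | wHP | $2$ |
| Is a list of circuits fixed by the structure | MP | $2$ |
| Contains a triangular submatrix | wHP | $\Theta(\sqrt t)$ |

The separation into a combinatorial and a numeric phase thus has an unavoidable but small cost. The triangular submatrix can cost far more, and pairs of circuits offer a way to do without it.

Two questions remain. We do not know whether Theorem 4.1 holds under wHP alone, even with a larger constant. We have also considered only sparsity, and have proved nothing about the conditioning of the bases that the Pairing Algorithm produces.

## References

Aliabadi, M. (2026)
A Counterexample to a Sparse Basis Conjecture of Brualdi, Friedland, and Pothen.
arXiv:2605.30401.

Berry, M. W., M. T. Heath, I. Kaneko, M. Lawo, R. J. Plemmons, and R. C. Ward (1985)
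An Algorithm to Compute a Sparse Basis of the Null Space.
Numerische Mathematik **47**: 483-504.

Brualdi, R. A., S. Friedland, and A. Pothen (1995)
The Sparse Basis Problem and Multilinear Algebra.
SIAM Journal on Matrix Analysis and Applications **16**: 1-20.

Brylawski, T. H. (1975)
An Affine Representation for Transversal Geometries.
Studies in Applied Mathematics **54**: 143-160.

Coleman, T. F. and A. Pothen (1984)
The Sparse Null Space Basis Problem.
Cornell University Department of Computer Science Technical Report TR 84-598.

Coleman, T. F. and A. Pothen (1987)
The Null Space Problem II. Algorithms.
SIAM Journal on Algebraic and Discrete Methods **8**: 544-563.

Dewar, S., E. Liwski, S. Lundqvist, and F. Mohammadi (2026)
Matroid Liftability and Oxley-Wang Derived Matroids, with Connections to Scene Analysis.
arXiv:2610.01854.

Freij-Hollanti, R., R. Jurrius, and O. Kuznetsova (2022)
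Combinatorial Derived Matroids.
arXiv:2206.06881.

Gilbert, J. R. and M. T. Heath (1987)
Computing a Sparse Basis for the Null Space.
SIAM Journal on Algebraic and Discrete Methods **8**: 446-459.

Gottlieb, L.-A. and T. Neylon (2016)
Matrix Sparsification and the Sparse Null Space Problem.
Algorithmica **76**: 426-444.

Hoffman, A. J. and S. T. McCormick (1982)
A Fast Algorithm that Makes Matrices Optimally Sparse.
Stanford University Systems Optimization Laboratory Report 82-13.

Hoory, S., N. Linial, and A. Wigderson (2006)
Expander Graphs and Their Applications.
Bulletin of the American Mathematical Society **43**: 439-561.

Katona, G. O. H. (1968)
A Theorem of Finite Sets.
In Theory of Graphs (Tihany, 1966), Academic Press, pages 187-207.

Kruskal, J. B. (1963)
The Number of Simplices in a Complex.
In Mathematical Optimization Techniques, University of California Press, pages 251-278.

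Liebchen, C. and R. Rizzi (2007)
Classes of Cycle Bases.
Discrete Applied Mathematics **155**: 337-355.

Oxley, J. and S. Wang (2019)
Dependencies Among Dependencies in Matroids.
Electronic Journal of Combinatorics **26**: P3.46.

Rado, R. (1942)
A Theorem on Independence Relations.
Quarterly Journal of Mathematics **13**: 83-89.

Sipser, M. and D. A. Spielman (1996)
Expander Codes.
IEEE Transactions on Information Theory **42**: 1710-1722.

Yuzvinsky, S. (1993)
The First Two Obstructions to the Freeness of Arrangements.
Transactions of the American Mathematical Society **335**: 231-244.
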